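# The Exact Statistical Cost of Removing Gradient Feedback in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Split federated learning (SFL) returns a cut-layer gradient to the client for every batch. Recent frameworks remove this feedback and train the client against an auxiliary network or, as in SplitMe, against class-wise targets. We determine the sample efficiency of the best such protocol, for Gaussian inputs, a narrow first layer, and an arbitrary smooth model above that layer. Suppose that a streaming client has $S$ bits of memory and uploads $b$ bits per $d$-dimensional sample. Up to lower-order terms, the optimal information per sample is $\sup\mathbb E[\|\gamma\|^2-4^{-r}\|\gamma-a\|^2]$. Here $\gamma$ is the true gradient, $a$ is an $S$-bit substitute for it, and $r$ is a coding rate with mean $b/d$. The converse holds for every sample size, any number of clients, and downloads of any length. A matching protocol, AuxCode, lets the server correct the substitute from coded inputs. For a server with $M$ nearly Gaussian weights, the optimal efficiency relative to SFL is $1-4^{-(S/M+b/d)}$.

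## I. Introduction

Split federated learning (SFL) [1] cuts a network into a small client-side model and a large server-side model. For each batch, the client uploads its activations at the cut, called smashed data, and waits for their gradient. This wait is expensive, particularly under the deadlines of radio access networks. Many frameworks therefore let the client train against a local substitute for the gradient, usually supplied by an auxiliary network [2]–[5].

Gu, You, Ren and Guo [6] go further. Their framework SplitMe has no auxiliary network. An inverse server-side model produces one target per class, and the client matches these targets for a whole round. Their convergence bound concerns the matching loss and contains a term that does not decay with training. It leaves open the basic question for this line of work: *how much sample efficiency must be lost when gradients are not returned, and which protocol loses the least?*

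An answer faces two difficulties. **(i) The protocol is unrestricted.** A client may learn about the server from its own labels, buffer samples, or upload statistics unrelated to any gradient. The server may send new advice in every round. **(ii) Lower bounds for a known likelihood do not apply.** A client that knew the server-side model could compute the exact gradients and upload only their sum. Any loss must come from the client's partial knowledge of the server, and that knowledge changes during training.

In this paper we show that the optimum is

$$
\mathcal C(S,\beta)=\sup\ \mathbb E\Big[\underbrace{\|\gamma\|^2}_{\textbf{with feedback}}-\underbrace{4^{-r}\|\gamma-a\|^2}_{\textbf{loss without it}}\Big].\tag{1}
$$

Here $\gamma$ is the cut-layer gradient. The functions $a$ and $r$ of the smashed data and label are selected by an $S$-bit index. The mean of $r$ is at most $\beta$, the uplink rate per input coordinate. Table I places existing methods within (1).

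**Table I. Best value of (1) for each type of method.**

| Method | Feedback within a round | Local gradient | Value |
|---|---|---|---|
| SFL [1] | Yes | $\gamma$ | $J=\mathbb E\lVert\gamma\rVert^2$ |
| Auxiliary models [2]–[5] | No | any $S$-bit function | $\mathcal C(S,0)$ |
| Class-wise targets [6] | No | target minus output | at most (8) |
| AuxCode | No | any $S$-bit function, corrected by the server | $\mathcal C(S,\beta)$ |

The contributions are as follows.

- We prove that no protocol without feedback inside a round exceeds (1), up to explicit lower-order terms.
- We give a protocol that attains (1) after polynomially many samples, without prior knowledge of either part of the network.
- We evaluate (1) for a wide server. Constant efficiency requires memory comparable to the server-side model, an uplink comparable to the raw input, or a buffer comparable to a round of data.

The results are information-theoretic. They assume Gaussian inputs, measure the accuracy of the first layer, and charge stored samples to the client's memory. Computation is unrestricted.

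## II. Related Works

**SFL without gradient feedback:** Local losses [2], [3], [5] and synthetic gradients [7] remove the wait for the server. FSL-SAGE [4] fits an auxiliary model to the server's gradients, and proves convergence under an assumption that it can learn them. It has also been observed that local objectives can discard features that later layers need [8], [9]. *These works study particular methods and give no limit that holds for all protocols.*

**Estimation under communication and memory limits:** Lower bounds for distributed estimation were developed in [10]–[12], and a sharp constant is known for estimating a correlation [13]. Memory limits are treated in [14], [15]. We use the Fisher information of quantized data as in [12], and view memory as communication between batches as in [14]. *In our setting the client can store the entire parameter being estimated. The obstacle is that the score function itself is too large to store.*

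**Classical tools:** We also use the van Trees method [16], one-step estimators [17], random spherical codes [18], and the link between Gaussian source coding and sequential prediction [19]. The new step is to extract the functions $a$ and $r$ from an arbitrary protocol. We obtain $a$ by predicting each gradient from earlier ones, and $r$ from a triangular factor of the server's uncertainty about the inputs.

## III. Design of AuxCode

### A. System Model

**Data and split model:** Samples $(x,y)$ are independent, with

$$
x\sim\mathcal N(0,I_d),\qquad z=\Theta^\top x,\qquad y\sim p(\cdot\mid z).
$$

The first layer $\Theta\in\mathbb R^{d\times k}$ has orthonormal columns and is uniformly distributed. The label takes $K$ values. The server-side model $p$ represents all later layers. It is drawn, independently of $\Theta$, from an arbitrary prior on a finite family $\mathcal P$. We assume $d\ge4k$ and write

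$$
D=d-k,\qquad \gamma=\gamma_p(z,y)=\nabla_z\ln p(y\mid z),\qquad J=\mathbb E\|\gamma\|^2 .
$$

Thus $-\gamma$ is the cross-entropy gradient that SFL returns. Matrix norms are Frobenius norms.

**Protocols:** An *$(S,b,E)$-protocol* processes $n$ samples in $n/E$ rounds.

- In each round, one client with $S$ bits of memory reads $E$ fresh samples, one at a time. It receives nothing during the round.
- After each sample, the client updates its memory and uploads a word of a finite prefix-free code. Both actions are arbitrary functions of its memory, the sample and the time.
- Before each round, the client's memory may be replaced by any function of its old content and of everything the server knows.
- For each $p$, the expected total upload is at most $nb$ bits.
- At the end, the server outputs an orthogonal projector $\hat\Pi$ of rank $k$.

All parties know the prior and share unlimited public randomness. Parallel clients are covered by listing their rounds one after another.

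**Precision:** The error matrix and the *precision* of a protocol are

$$
R_p=\mathbb E\big[\Theta^\top(I-\hat\Pi)\Theta\mid p\big],\qquad 
\mathcal I=\frac Dn\,\mathbb E\operatorname{tr}R_p^{-1}.
$$

The trace of $R_p$ is the expected sum of the squared sines of the angles between the true and learned subspaces. Convexity gives

$$
\mathbb E\operatorname{tr}R_p\ge \frac{k^2D}{n\,\mathcal I}.\tag{2}
$$

So $\mathcal I$ is the effective information per sample.

**Plans:** An *$(S,\beta)$-plan* consists of three objects:

- a public random variable $\omega$, independent of $p$;
- a random index $\sigma$ with at most $2^S$ values, which may depend on $(p,\omega)$;
- functions $a(z,y;\omega,\sigma)\in\mathbb R^k$ and $r(z,y;\omega,\sigma)\ge0$.

They are evaluated on a fresh pair $(z,y)$ generated by $p$, and must satisfy $\mathbb E[r\mid p]\le\beta$ for every $p$. The supremum in (1) is over all such plans. It involves only one sample and no interaction.

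### B. Workflow of AuxCode

Fix a plan and a tolerance $\epsilon>0$. The protocol uses the following code, whose proof is in Appendix B.

**Lemma 1.** Let $D\ge3$, $\xi\sim\mathcal N(0,I_D)$, and let $j\ge0$ be an integer. A public random code of $j+O(\log D)$ bits gives a reconstruction $\hat\xi$ with $\|\hat\xi\|^2\le D$, $\mathbb E\hat\xi=0$, and

$$
\mathbb E\hat\xi\xi^\top=\mathbb E\hat\xi\hat\xi^\top=\nu_jI,\qquad 1-4^{-j/D}-2/D\le\nu_j\le1 .
$$

**Initialization.** About $n^{3/4}$ samples are uploaded in full. The server fits $p$ and a pilot estimate $\tilde\Theta$ by least squares. Let $[\tilde\Theta,\tilde Q]$ be orthogonal.

**Step 1 (Download).** At the start of each round, a fresh $\omega$ is drawn. The server draws $\sigma$ and sends $\sigma$ and $\tilde\Theta$.

**Step 2 (Client-side accumulation).** For each sample, the client computes $\tilde z=\tilde\Theta^\top x$ and $\xi=\tilde Q^\top x$, and evaluates $a$ and $r$ at $(\tilde z,y)$. It adds $\xi a^\top$ to an accumulator. It uploads $\tilde z$, $y$, $a$, the integer $j=\lceil rD\rceil$, and the code of $\xi$. The accumulator is uploaded at the end of the round.

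**Step 3 (Server-side correction).** The server computes the residual $u=\gamma_p(\tilde z,y)-a$. From it and the accumulators, it obtains the average $\bar t$ of

$$
t=\xi a^\top+\hat\xi u^\top .
$$

The coding error thus affects only the part of the gradient that the client failed to predict.

**Step 4 (Final model acquisition).** With $\nu=\nu_{\lceil rD\rceil}$, the plan determines

$$
H=\mathbb E[(a+\nu u)\gamma^\top\mid p],\qquad 
V=\mathbb E[aa^\top+\nu(au^\top+ua^\top+uu^\top)\mid p].
$$

The server sets

$$
V_\epsilon=V+\epsilon I,\qquad F=H^\top V_\epsilon^{-1}H+n^{-1/2}I,\qquad \hat\Delta=\bar t\,V_\epsilon^{-1}HF^{-1},
$$

and outputs the projector onto the columns of $\tilde\Theta+\tilde Q\hat\Delta$.

### C. Optimality Analysis

**Assumption 1.** *(smoothness)* Each $p(y\mid\cdot)$ is positive and twice continuously differentiable, with $\|\gamma_p\|\le\Gamma$ and $\|\nabla_z\gamma_p\|\le\Gamma'$.

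**Theorem 1.** *(converse)* Let Assumption 1 hold and put $\ell=\log_2K+k\log_2(1+2d)$. For every integer $W\ge1$, every $(S,b,E)$-protocol satisfies

$$
\sqrt{\mathcal I}\le\Big(1+\frac{2k}d\Big)\left(\sqrt{\mathcal C\Big(S+W\ell,\ \frac{b+S/E+S/W}{D}\Big)+\frac{6\Gamma^2}{d}}+\sqrt{\frac{kd}n}\right).\tag{3}
$$

This holds even if the server is told $p$.

Appendix A proves Theorem 1. The term $S/E$ accounts for buffering: a client can keep a sample until the next download supplies its gradient.

**Assumption 2.** *(identifiability)* For some $\lambda>0$ and all $p,p',\Theta,\Theta'$,

$$
\Big(\mathbb E_x\|p(\cdot\mid\Theta^\top x)-p'(\cdot\mid\Theta'^\top x)\|^2\Big)^{1/2}\ge\lambda\big(\mathbf 1[p\ne p']+\|\Theta-\Theta'\|\big).
$$

**Theorem 2.** *(achievability)* Let Assumptions 1 and 2 hold, let $S,\beta\ge0$, and let $\epsilon\in(0,1)$. Suppose $n$ exceeds a fixed polynomial in $d,E,K,\Gamma,\Gamma',1/\lambda,1/\epsilon$ and $\log|\mathcal P|$. With a suitable plan, AuxCode uses $S+O(dk\log n)$ bits of memory and $\beta D+b_0$ uplink bits per sample, where $b_0=O(k(1+d/E)\log n)$, and achieves

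$$
\mathcal I\ge\mathcal C(S,\beta)-O(\Gamma^2/d)-\epsilon .
$$

The server need not know $p$.

Appendix B proves Theorem 2. To combine the theorems, note that for $h\ge0$,

$$
\mathcal C(S,\beta)\le\mathcal C(S,\beta+h)\le\mathcal C(S,\beta)+6\Gamma^2h .\tag{4}
$$

Indeed, projecting $a$ onto the ball of radius $\Gamma$ can only improve a plan, and then $\|\gamma-a\|^2\le4\Gamma^2$. Multiplying $r$ by $\beta/(\beta+h)$ lowers its mean by at most $h$. Finally, $4^{-r}$ is $(\ln4)$-Lipschitz for $r\ge0$.

**Corollary 1.** *(exact characterization)* Consider a sequence of problems with $\Gamma=O(1)$, $b\ge b_0$, and

$$
k\log n=o(d),\qquad dk\log n=o(S),\qquad S=o(Ed).
$$

Suppose the hypotheses of Theorem 2 hold with $\epsilon=1/d$. Then, for some $\eta\to0$, the optimal precision $\mathcal I^*$ of $(S,b,E)$-protocols satisfies

$$
\mathcal C\big((1-\eta)S,\,b/D\big)-\eta\ \le\ \mathcal I^*\ \le\ \mathcal C\big((1+\eta)S,\,b/D\big)+\eta .
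$$

*Proof.* In (3), take $W=\lceil S/\sqrt{\ell d}\rceil$. Then $W\ell=o(S)$ and $S/W+S/E=o(d)$. In Theorem 2, the memory overhead is $o(S)$ and $b_0=o(d)$. Apply (4) to both bounds. ∎

The three conditions say that the cut is narrow, that the client can store its own layer, and that it cannot store a round of data.

**Corollary 2.** *(benchmark with feedback)* Under the hypotheses of Theorem 2, suppose the server may answer every sample. Then $O(dk\log n)$ bits of memory and $O(k\log n)$ bits per sample in each direction achieve

$$
\frac Dn\operatorname{tr}R_p^{-1}\ge\mathbb E[\|\gamma\|^2\mid p]-\epsilon\qquad\text{for every }p .
$$

This is also proved in Appendix B. The ratio $\mathcal C/J$ is therefore the optimal efficiency relative to SFL.

## IV. Resource Trade-offs

### A. Memory Versus Uplink

By (4), an uplink of $b=o(d)$ bits changes the optimum by $o(1)$. The remaining loss is

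$$
J-\mathcal C(S,0)=\inf\mathbb E\|\gamma-a\|^2 ,
$$

the least error of an $S$-bit description of the gradient as a function of $(z,y)$. In this regime, the best use of the client's memory is to store an auxiliary gradient. No other use of memory, downloads or interaction does asymptotically better. With a wider uplink, the choice $r\equiv\beta$ multiplies this loss by $4^{-\beta}$.

### B. A Wide Server-Side Model

Let $k=1$ and $y=\pm1$. Divide the line into $M+2$ intervals of equal Gaussian mass. Let the $M$ bounded intervals have left endpoints $z_j$ and widths $w_j$. Fix a nonzero $C^2$ function $\phi$ supported in $[0,1]$ with $|\phi'|\le1$. Fix also a symmetric, finitely supported law $\mu$ with no atom at zero. For independent weights $v_j\sim\mu$, define

$$
f_v(z)=\frac{\tanh z}{\sqrt M}+\sum_{j=1}^Mv_jw_j\,\phi\Big(\frac{z-z_j}{w_j}\Big),\qquad p_v(y\mid z)=\frac{1+yf_v(z)}2 .
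$$

**Corollary 3.** For large $M$, this family satisfies Assumptions 1 and 2 with $\Gamma=O(1)$ and with $\Gamma'$ and $1/\lambda$ polynomial in $M$. Every $p$ has $\mathbb E[\gamma^2\mid p]=\Theta(1)$, and for $S\ge1$,

$$
\mathcal C(S,\beta)=\Theta\big(\min\{1,\ S/M+\beta\}\big).\tag{5}
$$

The constants depend only on $\mu$ and $\phi$. Moreover, for each $\delta>0$ one can choose $\mu$ and $\phi$ so that, for all large $M$ and all $S,\beta$,

$$
|J-1|\le\delta,\qquad\big|\mathcal C(S,\beta)-\big(1-4^{-S/M-\beta}\big)\big|\le\delta .\tag{6}
$$

*Proof.* We use these facts about Gaussian quantiles: $\min w_j=\Omega(1/M)$, $\max w_j\to0$, the bounded intervals lie within $O(\sqrt{\log M})$ of zero, and the density varies by at most a factor of two on each. Hence $\sup|f_v|\to0$. Since $\gamma=yf_v'/(1+yf_v)$, we get $\Gamma=O(1)$, $\Gamma'=O(M)$ and $\mathbb E[\gamma^2\mid p]=\Theta(1)$.

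*Identifiability.* The sum in $f_v$ contributes $O(\log M/M)$ to $c_v=\mathbb E[zf_v(z)]$, so $c_v=\Theta(M^{-1/2})$ and $c_v>0$. Let $e$ be the $L^2$ distance between $f_v(\theta^\top x)$ and $f_{v'}(\theta'^\top x)$. Projecting onto linear functions gives $\|c_v\theta-c_{v'}\theta'\|\le e$, so $\|\theta-\theta'\|=O(\sqrt M e)$. The functions are $O(1)$-Lipschitz, so $\|f_v-f_{v'}\|_{L^2}=O(\sqrt Me)$. This norm is $\Omega(M^{-3/2})$ when $v\ne v'$. Thus $\lambda=\Omega(M^{-2})$.

*Proof of (5).* For a plan with $r=0$, put $\bar a=(a(z,1)-a(z,-1))/2$. Since $p_v\ge1/4$, its value is

$$
\mathbb E[2a\gamma-a^2]\le\mathbb E[2\bar af_v'-\bar a^2/2]\le2\,\mathbb E\big(\mathbb E[f_v'(z)\mid\omega,\sigma,z]\big)^2 .
$$

The last expression is $O\big((1+\sum_j\mathbb Em_j^2)/M\big)$, where $m_j=\mathbb E[v_j\mid\omega,\sigma]$. Pinsker's inequality and independence of the weights give $\sum_j\mathbb Em_j^2=O(I(v;\sigma\mid\omega))=O(S)$. With (4), this proves the upper bound.

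For the lower bound, let $\sigma$ list the signs of $\min\{\lfloor S\rfloor,M\}$ weights, and take $a=y\sum_jm_j\phi'((z-z_j)/w_j)$. This plan has value $\Omega(\min\{1,S/M\})$. The plan $a=0$, $r=\beta$ has value $(1-4^{-\beta})J$.

*Proof of (6).* Choose $\mu$ so that $v_j$ can be coupled to a standard normal $g_j$ with $\mathbb E(v_j-g_j)^2\le\delta'$. Choose $\phi$ with $|\phi'|=1$ outside a subset of $[0,1]$ of measure $\delta'$.

Replacing $y$ by an independent fair sign changes the expectation of every nonnegative quantity by a factor $1+o(1)$. Under that law, $\gamma$ is within $O(\sqrt{\delta'})+o(1)$ in $L^2$ of $\pm g_j$. Here $j$ is the interval containing $z$, and the sign is determined by $(z,y)$. The quantity $(\mathbb E\,4^{-r}|\gamma-a|^2)^{1/2}$ is 1-Lipschitz in $\gamma$. It therefore suffices to minimize $\mathbb E\,4^{-r}(g_j-a)^2$ for uniform $j$.

Let $\tau_j=\operatorname{Var}(g_j\mid\omega,\sigma)$. The Gaussian maximum-entropy bound gives $-\frac12\sum_j\mathbb E\log_2\tau_j\le I(g;\sigma\mid\omega)\le S$. By Jensen's inequality,

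$$
\mathbb E\,4^{-r}(g_j-a)^2\ge\mathbb E\,4^{-r}\tau_j\ge4^{-\beta-S/M}.
$$

To attain this up to $o(1)$, take $r\equiv\beta$, draw $g$ given $v$, and encode $g$ by Lemma 1 in dimension $M$. If $S=O(\log M)$, take $a=0$ instead. A small enough $\delta'$ gives (6). ∎

Suppose $S\ge\ell$. Combining (2), (3) with $W=\lceil S/\ell\rceil$, and (5), every protocol needs

$$
n=\Omega\left(\frac d\varepsilon\cdot\min\Big\{\frac MS,\ \frac d{b+\log d},\ \frac{Ed}S\Big\}\right)\tag{7}
$$

samples to reach a mean squared sine $\varepsilon$ below a fixed constant. With feedback, $O(d/\varepsilon)$ samples suffice once $\varepsilon$ is polynomially small, by Corollary 2. For example, take $M=d^3$, $S=E=d^2$ and $b=O(\log d)$. Removing the feedback then multiplies the sample size by $\Omega(d/\log d)$.

### C. Class-Wise Targets

Under squared discrepancy, SplitMe's local gradient is a class target minus the smashed data. We evaluate the larger family $a=t_y-Az$, where the targets $t_y$ and the matrix $A$ may be chosen with full knowledge of $p$.

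**Corollary 4.** Fix $p$, and let $\Sigma=\operatorname{Cov}(\mathbb E[z\mid y])$. Then

$$
\max_{a=t_y-Az}\mathbb E\big[\|\gamma\|^2-\|\gamma-a\|^2\big]=\operatorname{tr}\big(\Sigma(I-\Sigma)^{-1}\big).\tag{8}
$$

*Proof.* Let $m_y=\mathbb E[z\mid y]$. Gaussian integration by parts gives $\mathbb E[\gamma\mid y]=m_y$, and $\mathbb E[\gamma\mid z]=0$. The matrix $I-\Sigma=\mathbb E\operatorname{Cov}(z\mid y)$ is positive definite. For $a=(I-\Sigma)^{-1}(m_y-\Sigma z)$, the residual $\gamma-a$ is orthogonal to $z$ and to all functions of $y$. So this $a$ is optimal, and its value is $\mathbb E[a^\top\gamma]$, which equals (8). ∎

The matrix $\Sigma$ is the one used in sliced inverse regression [20]. It has rank at most $K-1$ and depends only on the class means and frequencies. For the server of Corollary 3, the value (8) is $O(1/M)$, while $J=\Theta(1)$.

## V. Conclusions

For streaming Gaussian inputs, the cost of removing gradient feedback from SFL is the weighted distortion in (1). An optimal protocol stores an auxiliary gradient and spends its uplink on coded inputs, from which the server corrects the remainder. Removing feedback is nearly free when the server's gradient has a short description. Otherwise it can cost a factor nearly linear in the input dimension. Non-Gaussian inputs, free repeated access to stored data, and computationally efficient codes remain open.

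## Appendix A: Proof of Theorem 1

Complete $\Theta$ to a Haar-distributed orthogonal matrix $U=[\Theta,Q]$, and put $\xi=Q^\top x$. Given $U$ and $p$, the vector $\xi\sim\mathcal N(0,I_D)$ is independent of $(z,y)$. For $\alpha\le D$ and $j\le k$, let $\partial_{\alpha j}$ be the derivative along the rotation of the columns $\theta_j$ and $q_\alpha$, so that

$$
\partial_{\alpha j}\theta_j=q_\alpha,\qquad\partial_{\alpha j}q_\alpha=-\theta_j .
$$

The scores of one sample in these directions form the matrix $\xi\gamma^\top$.

Cut each round into $\lceil E/W\rceil$ *windows* of at most $W$ consecutive samples. There are at most $n/E+n/W$ windows. For a window, let $s$ be the memory at its start. Let $m$ consist of the words uploaded during it and the memory at its end.

Let $T$ list the public randomness and all the $m$'s. Given $p$, each $s$ is a function of the earlier part of $T$, and $\hat\Pi$ is a function of $T$. By Assumption 1 and dominated convergence, the likelihood of $T$ is continuously differentiable in $U$. Let $\Psi\in\mathbb R^{D\times k}$ be its score, and put

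$$
\kappa_p=\mathbb E[\|\Psi\|^2\mid p]/(nD).
$$

**Step 1 (From precision to Fisher information).** Fix $p$ and $h>0$. Let $\Lambda=(R_p+hI)^{-1}$ and $\tau=\operatorname{tr}\Lambda$. Put

$$
X=Q^\top\hat\Pi\Theta\Lambda,\qquad R=\Theta^\top(I-\hat\Pi)\Theta .
$$

Differentiating with $T$ fixed, and using $\operatorname{tr}(Q^\top\hat\Pi Q)=\operatorname{tr}R$, gives

$$
-\sum_{\alpha,j}\partial_{\alpha j}X_{\alpha j}=D\operatorname{tr}\big((I-R)\Lambda\big)-\tau\operatorname{tr}R .
$$

Haar measure is invariant under these rotations. Integrating by parts, and using $\operatorname{tr}R\le k$ and $\operatorname{tr}(R_p\Lambda)\le k$, we obtain

$$
\mathbb E\langle X,\Psi\rangle\ge(d-2k)\tau-kD .
$$

Also $\|X\|^2=\operatorname{tr}(\Lambda(R-R^2)\Lambda)$, so $\mathbb E\|X\|^2\le\tau$. The Cauchy–Schwarz inequality gives

$$
(d-2k)\tau-kD\le\sqrt{\tau nD\kappa_p}.
$$

Solve for $\sqrt\tau$ and let $h\to0$. The result is

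$$
\sqrt{\tfrac Dn\operatorname{tr}R_p^{-1}}\le\frac D{d-2k}\Big(\sqrt{\kappa_p}+\sqrt{kd/n}\Big).
$$

Since $d\ge4k$, Minkowski's inequality over $p$ yields

$$
\sqrt{\mathcal I}\le(1+2k/d)\Big(\sqrt{\mathbb E\kappa_p}+\sqrt{kd/n}\Big).\tag{9}
$$

**Step 2 (Rates from one window).** In Steps 2 and 3, condition on $U$ and the public randomness, while $p$ remains random. Consider a window of $w$ samples. Let $\Xi\in\mathbb R^{w\times D}$ and $G\in\mathbb R^{w\times k}$ have rows $\xi_i^\top$ and $\gamma_i^\top$.

The window contributes $\Psi'=\mathbb E[\Xi^\top G\mid s,m,p]$ to $\Psi$. Each contribution has mean zero given $p$ and the earlier windows. Their expected squared norms therefore add.

Let $\mathcal O=(s,(z_i,y_i)_{i\le w})$. The matrix $\Xi$ is independent of $(\mathcal O,p)$, and $m$ is a function of $(\mathcal O,\Xi)$. Hence $(\Xi,m)$ is independent of $p$ given $\mathcal O$. Define

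$$
B=\mathbb E[\Xi\mid\mathcal O,m],\qquad 
\Omega=\tfrac1D\,\mathbb E\big[(\Xi-B)(\Xi-B)^\top\mid\mathcal O\big].
$$

Then $\mathbb E[BB^\top\mid\mathcal O]=D(I-\Omega)$, so $\Omega\preceq I$.

Let $C(\mathcal O)$ be $S$ plus the conditional expected upload length of the window. By Kraft's inequality, it bounds the entropy of $m$ given the value of $\mathcal O$. Apply the Gaussian maximum-entropy bound to each column of $\Xi-B$, and then use concavity of $\log\det$. This gives

$$
C(\mathcal O)\ge-\tfrac D2\log_2\det\Omega .
$$

In particular, $\Omega$ is positive definite. Write $\Omega=L^\top L$ with $L$ lower triangular, and define $r_i$ by $4^{-r_i}=L_{ii}^2$. Since $L_{ii}^2\le\Omega_{ii}\le1$,

$$
r_i\ge0,\qquad\sum_ir_i\le C(\mathcal O)/D .\tag{10}
$$

The matrix $G$ is a function of $(\mathcal O,p)$. Jensen's inequality and the conditional independence above now give

$$
\mathbb E\|\Psi'\|^2\le\mathbb E\|B^\top G\|^2=D\,\mathbb E\big[\|G\|^2-\|LG\|^2\big].\tag{11}
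$$

**Step 3 (Auxiliary gradients from one window).** The ball of radius $\Gamma$ contains a $(\Gamma/d)$-net of at most $(1+2d)^k$ points. Let $\bar\gamma_i$ be a net point nearest to $\gamma_i$, and let $\bar G$ have these rows. Define

$$
a_i=\mathbb E[\bar\gamma_i\mid\mathcal O,\bar\gamma_1,\dots,\bar\gamma_{i-1}].
$$

The matrix $L$ is lower triangular and depends only on $\mathcal O$. So row $i$ of $L\bar G$ is $L_{ii}(\bar\gamma_i-a_i)^\top$ plus a function of $(\mathcal O,\bar\gamma_1,\dots,\bar\gamma_{i-1})$. These two terms are orthogonal, and hence

$$
\mathbb E\|L\bar G\|^2\ge\sum_i\mathbb E\,4^{-r_i}\|\bar\gamma_i-a_i\|^2 .
$$

Replacing $\bar G$ by $G$ changes the left side by at most $2w\Gamma^2/d$, because $L^\top L\preceq I$. Replacing $\bar\gamma_i$ by $\gamma_i$ changes each term on the right by at most $4\Gamma^2/d$. With (11),

$$
\mathbb E\|\Psi'\|^2\le D\sum_i\mathbb E\Big[\|\gamma_i\|^2-4^{-r_i}\|\gamma_i-a_i\|^2+6\Gamma^2/d\Big].\tag{12}
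$$

**Step 4 (These functions form a plan).** Choose one of the $n$ samples uniformly, and let $i$ be its position in its window. Let $\omega$ consist of this choice, $U$, the public randomness, and the vectors $z_j$ with $j\ne i$ in that window. All of these are independent of $p$. Let

$$
\sigma=\big(s,\ (y_j)_{j\ne i},\ (\bar\gamma_j)_{j<i}\big),
$$

which takes at most $2^{S+W\ell}$ values.

Given $(p,\omega,\sigma)$, the pair $(z_i,y_i)$ is a fresh sample from $p$. Both $a_i$ and $r_i$ are functions of $(z_i,y_i,\omega,\sigma)$. The conditional upload length given $\mathcal O$ does not depend on $p$. Summing (10) over all windows therefore gives, for each $p$,

$$
\mathbb E[r_i\mid p]\le\beta':=(b+S/E+S/W)/D .
$$

We have constructed an $(S+W\ell,\beta')$-plan. Summing (12) over all windows yields

$$
\mathbb E\kappa_p\le\mathcal C(S+W\ell,\beta')+6\Gamma^2/d .
$$

Substituting into (9) proves (3). ∎

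## Appendix B: Proofs of Lemma 1, Theorem 2 and Corollary 2

**Proof of Lemma 1.** Draw $2D^22^j$ independent uniform unit vectors, and let $c$ be the one maximizing $\langle c,\xi\rangle$. Put $\alpha=\mathbb E\langle c,\xi\rangle$ and $\hat\xi=\alpha c$. The law of $(\xi,c)$ is orthogonally invariant, so the moment identities hold with $\nu_j=\alpha^2/D\le1$.

Consider a spherical cap of angular radius $\varphi\le\pi/2$, where $\sin\varphi=2^{-j/D}$. Projecting it onto its base shows that its measure is at least $\sin^{D-1}\varphi/(2D)\ge2^{-j}/(2D)$. The code therefore misses the cap around $\xi/\|\xi\|$ with probability at most $e^{-D}$. Since $(\mathbb E\|\xi\|)^2\ge D-1$,

$$
\nu_j\ge(1-1/D)(\cos\varphi-2e^{-D})_+^2\ge1-4^{-j/D}-2/D .\qquad∎
$$

**Proof of Theorem 2.** Write $\mathsf P$ for any quantity bounded by a fixed polynomial in the parameters listed in the theorem. Take a plan within $\epsilon$ of the supremum, with $\|a\|\le\Gamma$. Truncate $r$ at $\log_2d$, which costs at most $4\Gamma^2/d^2$. All stored or transmitted real numbers are clipped to $[-n^2,n^2]$ and rounded to multiples of $n^{-2}$.

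*Pilot.* Upload $n_0=E\lceil n^{3/4}/E\rceil$ samples. Minimize the squared error between one-hot labels and predicted probabilities, over $\mathcal P$ and a fixed $(1/n)$-net of matrices with orthonormal columns. A net point is specified by $O(dk\log n)$ bits.

For a candidate at $L^2$ distance $e$ from the truth, the excess loss is bounded and has mean $e^2$ and variance $O(e^2)$. Bernstein's inequality and a union bound give $e^2\le\mathsf P\log n/n_0$ for the minimizer, with probability at least $1-n^{-3}$. Rounding adds only $\mathsf Pn^{-2}$. By Assumption 2, on this event the server finds $p$, and

$$
\|\tilde\Theta-\Theta\|\le\zeta:=n^{-1/3}.
$$

Condition on $p$, $\Theta$ and such a pilot.

*Moments.* Put $A=\tilde\Theta^\top\Theta$ and $\Delta=\tilde Q^\top\Theta$. Both $\|A-I\|$ and $\|\Delta\|$ are at most $\zeta$. We have

$$
\Theta^\top x=\tilde z+h,\qquad h=(A-I)^\top\tilde z+\Delta^\top\xi .
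$$

The likelihood ratio of $\Theta$ to $\tilde\Theta$ differs from $1+\gamma_p(\tilde z,y)^\top h$ by at most $(\Gamma^2+\Gamma')\|h\|^2e^{\Gamma\|h\|}$.

Under $\tilde\Theta$, the vector $\xi$ is independent of $(\tilde z,y)$. By Lemma 1, $t$ then has mean zero given $(\tilde z,y,\omega,\sigma)$, and

$$
\mathbb E[t\,(\gamma^\top\Delta^\top\xi)]=\Delta H^\top,\qquad\mathbb E[t^\top t]=DV .
$$

Consequently, under $\Theta$,

$$
\mathbb Et=\Delta H^\top+O(\mathsf P\zeta^2),\qquad 
\mathbb E[t^\top t]=DV+O(\mathsf P\zeta),\qquad 
\mathbb E[t\mid\omega,\sigma]=O(\mathsf P\zeta).
$$

Rounds are independent, and samples within a round are independent given $(\omega,\sigma)$. Rounding changes $\bar t$ by at most $\mathsf P/n$ in $L^2$. Thus $Z=\bar t-\Delta H^\top$ satisfies

$$
\mathbb E[Z^\top Z]\preceq\tfrac Dn\big(V+\mathsf Pn^{-1/4}I\big)\preceq\tfrac DnV_\epsilon .\tag{13}
$$

*Error.* We have $\Theta-(\tilde\Theta+\tilde Q\hat\Delta)A=-\tilde QY$, where

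$$
Y=\hat\Delta A-\Delta=ZV_\epsilon^{-1}HF^{-1}-n^{-1/2}\Delta F^{-1}+\hat\Delta(A-I).
$$

Hence $\Theta^\top(I-\hat\Pi)\Theta\preceq Y^\top Y$. Note that $n^{-1/2}I\preceq F\preceq\mathsf PI$. The expected Gram matrices of the three terms of $Y$ are bounded as follows.

- By (13), the first is at most $(D/n)F^{-1}$.
- The second is at most $n^{-1}\zeta^2F^{-2}\preceq n^{-7/6}F^{-1}$.
- The first two terms sum to $\hat\Delta-\Delta$, so $\mathbb E\|\hat\Delta\|^2\le\mathsf Pn^{-1/2}$. The third is therefore at most $\mathsf Pn^{-7/6}F^{-1}$.

A failed pilot adds at most $n^{-3}I$. By Minkowski's inequality in each direction,

$$
R_p\preceq(1+\mathsf Pn^{-1/12})\tfrac DnF^{-1},
\qquad\text{so}\qquad
\tfrac Dn\operatorname{tr}R_p^{-1}\ge\operatorname{tr}F-\epsilon .
$$

Expanding $\|V_\epsilon^{-1/2}H-V_\epsilon^{1/2}\|^2\ge0$ gives $\operatorname{tr}F\ge2\operatorname{tr}H-\operatorname{tr}V-k\epsilon$. Direct calculation gives

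$$
2\operatorname{tr}H-\operatorname{tr}V=\mathbb E\big[\|\gamma\|^2-(1-\nu)\|\gamma-a\|^2\mid p\big].
$$

Lemma 1 gives $1-\nu\le4^{-r}+2/D$. Averaging over $p$ and rescaling $\epsilon$ proves the bound on $\mathcal I$.

*Resources.* The client stores $\sigma$, $\tilde\Theta$ and the accumulator. Under $\Theta$, the mean of $r$ is at most $\beta+\mathsf P\zeta$. Each sample therefore costs $\beta D+O(k\log n)$ bits in expectation. The accumulator costs $O(dk\log n)$ bits per round. The pilot and its failure event add less than one bit per sample. ∎

**Proof of Corollary 2.** Upload the accumulator every $d$ samples, set $\hat\xi=0$, and let the server return $a=\gamma_p(\tilde z,y)$, rounded as above. The proof of Theorem 2 applies with $H=V=\mathbb E[\gamma\gamma^\top\mid p]$. ∎

## References

[1] C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, "SplitFed: When federated learning meets split learning," in *Proc. AAAI*, 2022.

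[2] D.-J. Han, H. I. Bhatti, J. Lee, and J. Moon, "Accelerating federated learning with split learning on locally generated losses," in *ICML Workshop on Federated Learning for User Privacy and Data Confidentiality*, 2021.

[3] C. He, M. Annavaram, and S. Avestimehr, "Group knowledge transfer: Federated learning of large CNNs at the edge," in *Proc. NeurIPS*, 2020.

[4] S. Nair *et al.*, "FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation," in *Proc. ICML*, 2025.

[5] A. Zihad, F. Owino, M. Tang, and C. Huang, "Decoupled split learning via auxiliary loss," arXiv:2601.19261, 2026.

[6] S. Gu, C. You, B. Ren, and D. Guo, "Communication and computation efficient split federated learning in O-RAN," arXiv:2508.02534, 2025.

[7] M. Jaderberg *et al.*, "Decoupled neural interfaces using synthetic gradients," in *Proc. ICML*, 2017.

[8] Y. Wang, Z. Ni, S. Song, L. Yang, and G. Huang, "Revisiting locally supervised learning: An alternative to end-to-end training," in *Proc. ICLR*, 2021.

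[9] J. Bae and J.-H. Ahn, "CoeF-SFL: Preserving collaborative server-client learning with enhanced communication efficiency," arXiv:2609.34360, 2026.

[10] Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," in *Proc. NIPS*, 2013.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[12] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[14] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

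[15] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *Proc. COLT*, 2015.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] A. D. Wyner, "Random packings and coverings of the unit n-sphere," *Bell Syst. Tech. J.*, vol. 46, 1967.

[19] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate–distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[20] K.-C. Li, "Sliced inverse regression for dimension reduction," *J. Amer. Statist. Assoc.*, vol. 86, 1991.
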